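# A Log-Star Minimax Rate for Stochastic Programs with Strongly Monotone Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

Stochastic mathematical programs with complementarity constraints (SMPCC) are usually solved by a regularized sample average approximation (SAA). We ask whether any method can make better use of the same $N$ observations. The programs considered have $m$ linear complementarity constraints whose matrix satisfies $\|I-M\|\le\alpha<1$, an objective that is linear and normalized in the equilibrium variables, a decision set of limited size, and additive noise of unknown law with Poincaré constant at most $\sigma^2$. For large $m$ and $N\ge\log m$, we show that the minimax error, for both the optimal value and the decision, is $\sigma N^{-1/2}\exp(-\Theta(\log^*m))$. Here $\log^*$ is the inverse of the tower function, and the constants depend on $\alpha$. First, an extrapolation over overlapping subsamples improves the SAA error bound by a factor of order $\alpha^{\log^*m}$. Second, a recursive secret sharing construction shows that no method achieves a factor of smaller order than $(c_0\alpha)^{\log^*m}$, where $c_0$ is an absolute constant. Finally, the worst-case error of the regularization and smoothing SAA methods is at least of order $\sigma N^{-1/2}$ for every choice of their parameter.

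## 1. Introduction

This paper deals with the SMPCC

$$
\begin{aligned}
\min\quad & c(x)+a^Ty\\
\text{s.t.}\quad & x\in X,\qquad 0\le y\perp \mathbb E\,[My-b(x)-\xi]\ge0,
\end{aligned}\tag{1}
$$

where $X\subset\mathbb R^p$ is nonempty and compact, $c:X\to\mathbb R$ and $b:X\to\mathbb R^m$ are continuous, $a\in\mathbb R^m$, and $M$ is a positive definite, possibly nonsymmetric, matrix. These data are known. The law of the random vector $\xi\in\mathbb R^m$ is unknown, and an independent identically distributed (iid) sample $\xi^1,\dots,\xi^N$ is available. One may think of $x$ as a design and of $y$ as the resulting equilibrium of a large network.

Complementarity constraints between expectations were treated by simulation in Birbil, Gürkan and Listeş [2]. Li, Zhang and Xia [1] combined SAA with the regularization of Scholtes [3]. For (1), with $\bar\xi$ denoting the sample mean, their scheme reads

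$$
\begin{aligned}
\min\quad & c(x)+a^Ty\\
\text{s.t.}\quad & x\in X,\quad y\ge0,\quad My-b(x)-\bar\xi\ge0,\\
& y\circ(My-b(x)-\bar\xi)\le t_N\mathbf 1 .
\end{aligned}\tag{2}
$$

They studied almost sure and exponential convergence for a fixed, possibly nonlinear, problem, and compared the scheme numerically with a smoothing method. This leaves open whether (2), with the best $t_N$, is as accurate as the sample permits.

In fixed dimension and under nondegeneracy conditions, SAA is asymptotically minimax [4, 5], and regularization does not improve it [6]. Related questions for a known feasible set are studied in [7, 8], and bias corrections for large, weakly coupled programs in [9]. In (1), however, many strongly coupled complementarity pairs may be within sampling error of being biactive, and their biases accumulate.

Two extreme cases are understood. For $M=I$ and $a=\mathbf 1/m$, evaluating the objective amounts to estimating an $\ell_1$ norm. Under Gaussian noise, polynomial approximation then improves on the plug-in estimate by the optimal factor $(\log m)^{-1/2}$; see Lepski, Nemirovski and Spokoiny [10] and Cai and Low [11]. For the worst Lipschitz functional of a Gaussian mean, only a constant factor can be gained [12].

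We show that well-conditioned complementarity systems behave like neither case. Under Assumptions 1 and 2 below, for large $m$ and $N\ge\log m$, the minimax error $\mathcal R$ of either the optimal value or the decision satisfies

$$
\frac1{12}(c_0\alpha)^{1+\log^*m}\,\frac{\sigma}{\sqrt N}\ \le\ \mathcal R\ \le\ C_\alpha\,\alpha^{\log^*m}\,\frac{\sigma}{\sqrt N}.\tag{3}
$$

The worst-case error of (2) is at least a constant times $\sigma/\sqrt N$, even if $t_N$ depends on the data. Thus SAA is not rate optimal. On the other hand, the factor by which it can be beaten grows more slowly than $\log\log\cdots\log m$, for any fixed number of logarithms.

The upper bound extrapolates in the overlap between subsamples. This is related in spirit to simulation extrapolation [13], but requires no knowledge of the noise law beyond $\sigma$. The lower bound uses two nearly indistinguishable priors, as in [10, 11]. They are built recursively from distributions whose small marginals coincide, a form of secret sharing studied by Bogdanov, Ishai, Viola and Williamson [14].

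Section 2 fixes the setting. Section 3 constructs a nearly unbiased estimate of the equilibrium, and Section 4 derives the upper bound from it. The lower bound is proved in Section 5. Section 6 treats the regularization and smoothing methods.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for a vector of ones, and $\circ$ for the componentwise product. Scalar functions, including powers and $s_+=\max\{s,0\}$, act on vectors componentwise. Put $E_0=1$, $E_{k+1}=\exp E_k$, and

$$\log^*s=\min\{k\ge0: s\le E_k\}.$$

The symbol $C$ denotes absolute constants, and $C_\alpha$ denotes constants depending only on $\alpha$. The numbers $\alpha\in(0,1)$ and $\sigma>0$ are given.

*Assumption 1.* We have $\|I-M\|\le\alpha$ and $\|a\|\le m^{-1/2}$. The set $b(X)$ can be covered by at most $\exp(m^{1/3})$ balls of radius $\sigma/\sqrt N$.

The first condition is strong monotonicity after scaling. Indeed, if $y^TMy\ge\nu\|y\|^2$ with $\nu>0$, then $\|I-\nu\|M\|^{-2}M\|^2\le1-\nu^2/\|M\|^2$. The second condition holds when $a^Ty$ is an average with coefficients in $[-1,1]$. For affine $b$, the third holds if

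$$p\log\big(1+2\sqrt N\operatorname{diam}b(X)/\sigma\big)\le m^{1/3}.$$

*Assumption 2.* For every Lipschitz function $f:\mathbb R^m\to\mathbb R$, we have $\operatorname{Var}f(\xi)\le\sigma^2\,\mathbb E\|\nabla f(\xi)\|^2$, where $\|\nabla f\|$ is the local Lipschitz slope.

This Poincaré inequality holds for Gaussian laws with covariance at most $\sigma^2I$. It also holds for independent normal, uniform or exponential components, as used in [1], with variances at most $\sigma^2/4$. The mean $\mu=\mathbb E\xi$ is unrestricted.

The system $0\le y\perp My-q\ge0$ is equivalent to

$$y=\big((I-M)y+q\big)_+ .\tag{4}$$

The right side is an $\alpha$-contraction in $y$. Hence (4) has a unique solution $y(q)$, which is $(1-\alpha)^{-1}$-Lipschitz in $q$. The true cost of a decision and the optimal value of (1) are

$$\varphi(x)=c(x)+a^Ty(b(x)+\mu),\qquad \kappa_0=\min_{x\in X}\varphi(x).$$

*Definition 3.* A method is a measurable, possibly randomized, rule that maps the sample to a number $\kappa_N$ and a decision $x_N\in X$. The minimax errors are

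$$\mathcal R_{\rm val}=\sup\,\inf\,\sup\ \mathbb E|\kappa_N-\kappa_0|,\qquad \mathcal R_{\rm dec}=\sup\,\inf\,\sup\ \mathbb E[\varphi(x_N)-\kappa_0].$$

From left to right, the operations range over data satisfying Assumption 1, over methods, and over laws satisfying Assumption 2.

Multiplying $c,b,\xi,y$ by a positive number multiplies $\sigma$ and all errors by that number. **In all proofs, and throughout Section 3, we therefore take $\sigma=\sqrt N$.**

Let $\zeta^1,\zeta^2,\dots$ be iid with a law satisfying Assumption 2 for this $\sigma$. We call such a law admissible. A *statistic of size $n$* is a function $h$ of $\zeta=(\zeta^1,\dots,\zeta^n)$ that does not depend on the law. We denote by $\operatorname{Lip}h$ its Lipschitz constant for the metric

$$\Big(N^{-1}\sum_i\|\zeta^i-\tilde\zeta^i\|^2\Big)^{1/2},$$

and by $\|h\|_\infty$ the supremum of the moduli of its components.

The Poincaré inequality passes to product measures with the same constant and implies exponential concentration [15, Chapters 3 and 5]. This gives the following standard facts.

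**Lemma 4.** *If $f_1,\dots,f_K$ are real-valued statistics with $\operatorname{Lip}f_j\le L$, then for every admissible law*

$$\operatorname{Var}f_j\le L^2,\qquad \mathbb E\max_{j\le K}|f_j-\mathbb Ef_j|\le CL\log(2K).$$

## 3. Nearly Unbiased Estimation of the Equilibrium

Our plan is to run the contraction (4) on the expectations of statistics. This requires passing from a statistic with mean $s$ to one with mean close to $s_+$. Splitting the sample would give unbiased estimates of powers of $s$, but it uses too much data. We use heavily overlapping subsamples instead and extrapolate to zero overlap. The weights come from a classical Blaschke product argument.

**Lemma 5.** *For $\eta\in(0,1/2]$ and an integer $r\ge1$, there are $\theta_1,\dots,\theta_r\in[1-\eta,1]$ and real numbers $w_1,\dots,w_r$ such that*

$$\sum_l|w_l|\le(11/\eta)^r,\qquad \Big|\sum_lw_l\theta_l^j-1_{\{j=0\}}\Big|\le e^{-\eta r/2}\quad(j=0,1,2,\dots).$$

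*Proof.* Put

$$\theta_l=1-\eta+\frac{l\eta}{2r},\qquad B(z)=\prod_{l=1}^r\frac{z-\theta_l}{1-\theta_lz},\qquad w_l=-\frac{B(0)}{\theta_lB'(\theta_l)}.$$

The residue theorem gives

$$\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{z^jB(0)}{zB(z)}\,dz=1_{\{j=0\}}-\sum_lw_l\theta_l^j .$$

Since $|B|=1$ on the circle, the left side has modulus at most $|B(0)|\le e^{-\eta r/2}$. Moreover, $|B(0)/\theta_l|\le1$ and

$$|B'(\theta_l)|\ge\prod_{k\ne l}|\theta_l-\theta_k|=\Big(\frac{\eta}{2r}\Big)^{r-1}(l-1)!\,(r-l)!.$$

Therefore $\sum_l|w_l|\le(4r/\eta)^{r-1}/(r-1)!\le(4e/\eta)^r$. □

**Lemma 6.** *Let $\eta\in(0,1/2]$, $T\ge3$ and $T'=T^{13/\eta^2}$. Let $h$ be a $\mathbb C^m$-valued statistic of size $n\ge T'$ with $\|h\|_\infty\le T$ and $\operatorname{Lip}h\le T$. Then there is a statistic $h'$ of size at most $(1+2\eta)n$, with $\|h'\|_\infty\le T'$ and $\operatorname{Lip}h'\le T'$, such that for every law*

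$$\|\mathbb Eh'-(\mathbb Eh)^2\|_\infty\le2/T .$$

*Proof.* Apply Lemma 5 with $r=\lceil6\eta^{-1}\log T\rceil\le7\eta^{-1}\log T$. For $S\subseteq\{1,\dots,n\}$, let $\zeta^S$ be obtained from $\zeta$ by replacing the entries indexed by $S$ with $\zeta^{n+1},\dots,\zeta^{n+|S|}$. Define

$$h'=\sum_{l=1}^rw_l\sum_{|S|\le2\eta n}\theta_l^{\,n-|S|}(1-\theta_l)^{|S|}\;h(\zeta)\circ h(\zeta^S).\tag{5}$$

Each product in (5) has components bounded by $T^2$ and is $2T^2$-Lipschitz. The bounds on $h'$ follow because

$$2T^2(11/\eta)^r\le T^{3+7\eta^{-1}\log(11/\eta)}\le T'.$$

Fix a component $f$ of $h$, and write its Hoeffding decomposition [16] as $f=\sum_{A\subseteq\{1,\dots,n\}}f_A$. Then $f_\emptyset=\mathbb Ef$, $\sum_A\mathbb E|f_A|^2\le T^2$, and

$$\mathbb E[f(\zeta)f(\zeta^S)]=\sum_{A\cap S=\emptyset}\mathbb E[f_A^2].$$

If all sets $S$ were included in (5), this component of $h'$ would have expectation

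$$\sum_A\mathbb E[f_A^2]\sum_lw_l\theta_l^{|A|}.$$

By Lemma 5, this differs from $(\mathbb Ef)^2$ by at most $T^2e^{-\eta r/2}\le1/T$.

Since $1-\theta_l\le\eta$, Chernoff's bound shows that the omitted sets have binomial weight at most $e^{-\eta n/3}$. They contribute at most $T'e^{-\eta n/3}$. Finally, $1/\eta\le(\log T'/13)^{1/2}$ gives $6\eta^{-1}\log T'\le T'\le n$. The omitted contribution is thus at most $1/T'\le1/T$. □

The next lemma is the main step. None of its constants depends on $m$.

**Lemma 7.** *There is an absolute constant $L_*\ge100$ with the following property. Let $L\ge L_*$ and $L'=\exp\exp((\log L)^3)$. Let $g$ be an $\mathbb R^m$-valued statistic of size $n\ge L'$ with $\operatorname{Lip}g\le L$. Then there is an $\mathbb R^m$-valued statistic $g'$ of size at most $e^{2/L}n$, with $\operatorname{Lip}g'\le L'/2$, such that for every admissible law*

$$\|\mathbb Eg'-(\mathbb Eg)_+\|_\infty\le1/L .$$

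*Proof.* We use the identity

$$s_+=\frac s2+\frac1\pi\int_0^\infty\frac{1-\cos\omega s}{\omega^2}\,d\omega\tag{6}$$

and split the integral at $L^{-4}$ and $L^2$. The part above $L^2$ is at most $L^{-2}$ and is discarded.

Let $\phi(s)$ be $s/2$ plus the part below $L^{-4}$. The sine integral is bounded by $2$, so $|\phi'|\le2$. Also $|\phi''|\le L^{-4}$. Each component of $g$ has variance at most $L^2$ by Lemma 4, and Taylor's formula gives

$$\|\mathbb E\phi(g)-\phi(\mathbb Eg)\|_\infty\le L^{-2}.\tag{7}$$

Now let $\omega\in[L^{-4},L^2]$. Choose $k=2^J\in[L^{12},2L^{12})$ and put $h_0=\exp(\mathrm i\omega g/k)$. Then $\|h_0\|_\infty=1$ and $\operatorname{Lip}h_0\le1$. By Taylor's formula,

$$\|\mathbb Eh_0-\exp(\mathrm i\omega\,\mathbb Eg/k)\|_\infty\le L^6/k^2 .$$

The components of both vectors lie in the closed unit disk, so

$$\|(\mathbb Eh_0)^k-\exp(\mathrm i\omega\,\mathbb Eg)\|_\infty\le L^{-6}.\tag{8}$$

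Set $\eta=1/(JL)$, $T_0=4L^{30}$ and $T_{j+1}=T_j^{13/\eta^2}$. Then

$$\log\log T_J=\log\log T_0+J\log(13J^2L^2)\le C(\log L)^2 .$$

We choose $L_*$ so large that this implies $2L+L^4T_J\le L'/2$. In particular $n\ge T_J$, and $J$ applications of Lemma 6 produce statistics $h_1,\dots,h_J$.

The errors $\delta_j=\|\mathbb Eh_j-(\mathbb Eh_0)^{2^j}\|_\infty$ satisfy $\delta_0=0$ and $\delta_{j+1}\le\delta_j(2+\delta_j)+2/T_0$. By induction,

$$\delta_j\le(3^j-1)/T_0\le k^2/T_0\le L^{-6}\qquad(j\le J).\tag{9}$$

Write $h_J^\omega$ for $h_J$. The nodes and weights used do not depend on $\omega$, so $h_J^\omega$ is continuous in $\omega$. Define

$$g'=\phi(g)+\frac1\pi\int_{L^{-4}}^{L^2}\frac{\mathbf 1-\operatorname{Re}h_J^\omega}{\omega^2}\,d\omega .$$

Its size is at most $(1+2\eta)^Jn\le e^{2/L}n$, and $\operatorname{Lip}g'\le2L+L^4T_J\le L'/2$. By (6)–(9), its bias in each component is at most $2L^{-2}+L^4\cdot2L^{-6}\le1/L$. □

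**Proposition 8.** *Let $\|I-M\|\le\alpha$ and $k=\log^*\min\{m,N\}$. There is a statistic $\Psi$ of size at most $N$ such that, for every admissible law with mean $q$,*

$$\operatorname{Lip}\Psi\le C_\alpha+\log m,\qquad \|\mathbb E\Psi-y(q)\|\le C_\alpha\alpha^k\sqrt m .$$

*Proof.* Let $\bar\zeta$ be the mean of the first $\lceil N/2\rceil$ observations, and put $\Psi_0=y(\bar\zeta)$. We have $\operatorname{Lip}\bar\zeta\le\sqrt2$, and hence $\mathbb E\|\bar\zeta-q\|^2\le2m$. Thus

$$\operatorname{Lip}\Psi_0\le\frac{\sqrt2}{1-\alpha},\qquad \|\mathbb E\Psi_0-y(q)\|\le\frac{\sqrt{2m}}{1-\alpha}.$$

Put $L_0=\max\{L_*,\,2+2/(1-\alpha)\}$ and $L_{\ell+1}=\exp\exp((\log L_\ell)^3)$, so that $L_{\ell+1}\ge L_\ell^2$. The numbers $u_\ell=4\log\log L_\ell$ satisfy

$$u_{\ell+1}=4e^{3u_\ell/4}\le e^{u_\ell}.$$

With $k_0=\log^*u_0$, it follows that $L_\ell\le E_{\ell+k_0+2}$.

Let $d=k-k_0-4$. If $d\le0$, then $k$ is bounded in terms of $\alpha$, and $\Psi=\Psi_0$ suffices. Otherwise,

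$$L_d\le E_{k-2}<\log\min\{m,N\}\le N/2 .$$

For $\ell=0,\dots,d-1$, let $\Psi_{\ell+1}$ be the result of applying Lemma 7, with $L=L_\ell$, to

$$g=(I-M)\Psi_\ell+\bar\zeta .$$

The lemma applies because $g$ has size at least $N/2$ and $\operatorname{Lip}g\le\operatorname{Lip}\Psi_\ell+\sqrt2\le L_\ell$. The final size is at most $\lceil N/2\rceil\exp(\sum_\ell2/L_\ell)\le N$.

By (4), the numbers $\epsilon_\ell=m^{-1/2}\|\mathbb E\Psi_\ell-y(q)\|$ satisfy $\epsilon_{\ell+1}\le\alpha\epsilon_\ell+1/L_\ell$. Therefore

$$\epsilon_d\le\alpha^d\Big(\frac{\sqrt2}{1-\alpha}+\sum_{\ell\ge0}\frac{\alpha^{-\ell-1}}{L_\ell}\Big)\le C_\alpha\alpha^k .$$

We take $\Psi=\Psi_d$. □

## 4. Convergence Rate of the Corrected SAA Method

In the units $\sigma=\sqrt N$, the corrected SAA problem is

$$\min_{x\in X}\ \widehat\varphi_N(x):=c(x)+a^T\Psi\big(b(x)+\xi^1,\dots,b(x)+\xi^N\big).\tag{10}$$

Its objective is continuous. Let $\kappa_N$ be its optimal value and $x_N$ a measurable minimizer.

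**Theorem 9.** *Under Assumptions 1 and 2,*

$$\mathbb E|\kappa_N-\kappa_0|+\mathbb E[\varphi(x_N)-\kappa_0]\le C_\alpha\,\alpha^{\log^*\min\{m,N\}}\frac{\sigma}{\sqrt N}.$$

*Proof.* For $v\in\mathbb R^m$, put $f_v=a^T\Psi(v+\xi^1,\dots,v+\xi^N)$. The law of $v+\xi$ is admissible, so Proposition 8 gives

$$|\mathbb Ef_v-a^Ty(v+\mu)|\le C_\alpha\alpha^{\log^*\min\{m,N\}}.$$

Let $L=(C_\alpha+\log m)/\sqrt m$. Each $f_v$ is an $L$-Lipschitz statistic, and $|f_v-f_{v'}|\le L\|v-v'\|$. Applying Lemma 4 at the centers of the unit balls covering $b(X)$, we obtain

$$\mathbb E\sup_{v\in b(X)}|f_v-\mathbb Ef_v|\le2L+CL(1+m^{1/3})\le C_\alpha\alpha^{\log^*m}.$$

The last inequality holds because $\alpha^{-\log^*m}$ grows more slowly than every positive power of $m$.

These two estimates bound $\mathbb E\sup_X|\widehat\varphi_N-\varphi|$. The value error is at most this supremum, and the decision error is at most twice it. □

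*Remark 10.* Some restriction on the decision set is needed. In the units $\sigma=\sqrt N$, take $M=I$, $X=[-1,1]^m$, $b(x)=-x$, $a=\mathbf 1/m$ and $c(x)=\mathbf 1^Tx/(2m)$. For $\mu\in X$, the decision error is $\|x_N-\mu\|_1/(2m)$. With Gaussian noise and independent uniform signs $\mu_j$, its expectation is bounded below by an absolute constant for every method.

## 5. Minimax Lower Bound

We encode a message in $\mu$ so that the equilibrium decodes it while the sample reveals almost nothing about it. Each additional layer of complementarity constraints attenuates the signal by a constant factor, but makes the leakage exponentially smaller.

We start from a classical way of producing characteristic functions that agree on an interval; compare [17, Chapters XV and XIX].

**Lemma 11.** *There are symmetric probability laws $\nu_{+1}$ on the even integers and $\nu_{-1}$ on the odd integers, with finite fourth moments, whose characteristic functions agree on $[-1,1]$.*

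*Proof.* The function $w(s)=(\sin(s/4)/(s/4))^6$ is even, nonnegative and $O(s^{-6})$. Its Fourier transform vanishes outside $[-3/2,3/2]$. Since $\pi-1>3/2$, Poisson summation gives, for $|\omega|\le1$,

$$\sum_{s\text{ even}}w(s)e^{\mathrm i\omega s}=\frac12\int w(s)e^{\mathrm i\omega s}\,ds=\sum_{s\text{ odd}}w(s)e^{\mathrm i\omega s}.$$

Divide by the common value at $\omega=0$. □

We now fix several absolute constants. Let $A$ bound both fourth moments. Choose an integer $R$, then $\lambda\in(0,1]$, and then an integer $r$, such that

$$2\Big(\frac2{r\lambda^2}+A\lambda^2\Big)^{1/2}+\frac A{R^4}\le0.02 .\tag{11}$$

Let $\chi$ interpolate linearly the values $(-1)^s$ at integers $|s|\le R$ and $0$ at the other integers. Then $|\chi|\le1$, $\chi$ is $2$-Lipschitz, and $\chi(s)$ is a linear combination of the functions $(s-z)_+$ with integers $|z|\le R+1$.

Let $K_1\ge\max\{4^6,16r\}$ be a power of $4$, and put

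$$K_{d+1}=2^{\sqrt{K_d}},\qquad n_d=K_1\cdots K_d,\qquad p_d=K_{d+1}^{-4},\qquad \Gamma=r+2R+3,$$

with $n_0=1$. Every $K_d$ is a power of $4$.

*Definition 12.* A network of depth $d$ is a map $F(q)=W_{d+1}y_d$, where

$$y_0=q_+,\qquad y_\ell=(W_\ell y_{\ell-1}+\beta_\ell)_+\quad(1\le\ell\le d).$$

Its size is the total dimension of $y_0,\dots,y_d$.

**Proposition 13.** *There are absolute constants $\gamma\in(0,1]$ and $\Lambda\ge1$ with the following property. For each $d\ge0$, there is a random seed, taking finitely many values, which determines a network $F$ of depth $d$ with $n_d$ outputs and input laws $\Pi_\tau$, $\tau\in\{\pm1\}^{n_d}$. All inputs have entries $\pm\gamma$, and:*

1. *The size of $F$ is at most $\Gamma^{d+1}n_d$, and all $\|W_\ell\|$ and $\|\beta_\ell\|_\infty$ are at most $\Lambda$.*
2. *The outputs lie in $[-1,1]$. There is $\theta_d\in[0.98,1]$ such that $\mathbb EF(q)=\theta_d\tau$ for every $\tau$, where the expectation is over the seed and $q\sim\Pi_\tau$.*
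3. *For every seed, there is a probability law $Q$ such that $\Pi_\tau*\mathcal N(0,I)\ge(1-p_d)Q$ for all $\tau$.*

*Proof.* For $d=0$, take $q=(\gamma\tau,-\gamma\tau)$ and $F(q)=((q_1)_+-(q_2)_+)/\gamma$. Property 3 holds when $\gamma$ is small enough.

Suppose level $d-1$ has been constructed. Write $K=K_d$ and $\theta=\theta_{d-1}$. Let $U$ be the normalized Sylvester–Hadamard matrix of order $K$. It is orthogonal and has entries $\pm K^{-1/2}$.

*Encoding.* Regard $\tau$ as an $n_{d-1}\times K$ array. Draw independent $s_{ik}\sim\nu_{\tau_{ik}}$, so that $(-1)^{s_{ik}}=\tau_{ik}$, and put

$$u_{ij}=\sum_kU_{jk}s_{ik}.$$

Given $s$, draw independent signs $\varepsilon_{ij}^l$, $1\le l\le r$, with means $\sin(\lambda u_{ij})$. For each of the $rK$ pairs $(j,l)$, encode the message $(\varepsilon^l_{ij})_i$ by an independent copy of level $d-1$, with its own seed. The new input $q$ is the concatenation of their inputs.

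*Decoding.* Let $F^{j,l}$ be the output of copy $(j,l)$. Define

$$\hat u_{ij}=\frac1{r\theta\lambda}\sum_lF^{j,l}_i,\qquad \hat s_{ik}=\sum_jU_{jk}\hat u_{ij},\qquad F_{ik}=\chi(\hat s_{ik}).$$

This adds one layer, of dimension $(2R+3)n_d$. The size is at most

$$rK\Gamma^dn_{d-1}+(2R+3)n_d\le\Gamma^{d+1}n_d .$$

The earlier layers have block diagonal matrices, so their norm bounds are unchanged. The new output matrix consists of disjoint copies of the coefficient vector of $\chi$. Hence the output matrices at all levels have norm at most an absolute constant $\Lambda_1$. The new hidden matrix has norm at most $2\sqrt{2R+3}\,\Lambda_1/\lambda$, and the new biases are bounded by $R+1$. This proves property 1 with $\Lambda$ independent of $d$.

*Accuracy.* Given $s$, the variables $F_i^{j,1},\dots,F_i^{j,r}$ are independent, are bounded by $1$, and have mean $\theta\sin(\lambda u_{ij})$. Since $\mathbb Eu_{ij}^4\le3A$ and $|\sin v-v|\le v^2/2$, we have

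$$\mathbb E(\hat u_{ij}-u_{ij})^2\le\frac2{r\lambda^2}+A\lambda^2 .$$

By orthogonality, the same bound holds for the average of $\mathbb E(\hat s_{ik}-s_{ik})^2$ over $(i,k)$. Also,

$$1-\tau_{ik}F_{ik}=|F_{ik}-\tau_{ik}|\le2|\hat s_{ik}-s_{ik}|+1_{\{|s_{ik}|>R\}}.$$

By (11), the average of $\mathbb E[\tau_{ik}F_{ik}]$ is at least $0.98$ for every message.

To obtain property 2, add to the seed an independent uniform signed permutation matrix $D$. Encode $D\tau$ instead of $\tau$, and apply $D^{-1}$ to the output. The message $D\tau$ is uniform and independent of the underlying permutation. Consequently every output coordinate has the same correlation $\theta_d\ge0.98$ with its message coordinate, whatever $\tau$ is. This modification affects neither property 1 nor property 3.

*Secrecy.* Fix all seeds. By property 3 at level $d-1$, the noisy inputs of the copies can be generated as follows. Independently of the messages and of the other copies, each copy is *exposed* with probability $K^{-4}$. An unexposed copy returns a draw from its law $Q$. An exposed copy returns a draw from a law depending only on its own message.

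Fix an exposed set $\mathcal E$ with $|\mathcal E|\le\sqrt K$. We claim that the joint law of the exposed messages does not depend on $\tau$. Different rows $i$ are independent. Within a row, the law of the signs is determined by the moments

$$\mathbb E\prod_{(j,l)\in\mathcal E'}\varepsilon^l_{ij}=\mathbb E\prod_{(j,l)\in\mathcal E'}\sin(\lambda u_{ij}),\qquad\mathcal E'\subseteq\mathcal E .$$

Expanding the sines writes each moment as a fixed linear combination of products

$$\prod_{k=1}^K\widehat\nu_{\tau_{ik}}\Big(\lambda\sum_{(j,l)\in\mathcal E'}\pm U_{jk}\Big),$$

where $\widehat\nu$ denotes a characteristic function. Every argument has modulus at most $|\mathcal E|/\sqrt K\le1$. Lemma 11 proves the claim.

Finally, a union bound gives

$$\operatorname{Prob}\{|\mathcal E|>\sqrt K\}\le(rK\cdot K^{-4})^{\sqrt K}\le16^{-\sqrt K}=p_d .$$

Property 3 follows, with $Q$ the law of the noisy input conditional on $|\mathcal E|\le\sqrt K$. □

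**Theorem 14.** *There are absolute constants $c_0\in(0,1)$ and $m_0$ with the following property. For $\alpha\in(0,1)$, $m\ge m_0$ and $N\ge1$, there are data satisfying Assumption 1, with $X$ an interval and $b,c$ linear, such that every method obeys*

$$\min\Big\{\sup_\mu\mathbb E|\kappa_N-\kappa_0|,\ \sup_\mu\mathbb E[\varphi(x_N)-\kappa_0]\Big\}\ge\frac1{12}(c_0\alpha)^{1+\log^*m}\frac\sigma{\sqrt N}.$$

*Here $\xi\sim\mathcal N(\mu,\sigma^2I)$, and the suprema are over $\|\mu\|_\infty\le\sigma/\sqrt N$.*

*Proof.* By sufficiency, a method is a randomized function of $\bar\xi\sim\mathcal N(\mu,I)$.

*Choice of depth.* Let $d$ be the least integer with $p_d\le1/(20m)$. The choice of $K_1$ ensures

$$K_{\ell+1}^{1/4}\ge\exp(K_\ell^{1/4}),\qquad K_{\ell+1}\ge K_\ell^2 .$$

The first inequality gives $d\le\log^*m$. For large $m$ we have $d\ge1$, and the second inequality and minimality give $n_d\le K_d^2\le(20m)^{1/2}$. Hence $\Gamma^{d+1}n_d+2\le m/2$ for $m\ge m_0$. The integer $J=\lfloor(m-2)/(\Gamma^{d+1}n_d)\rfloor$ then satisfies

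$$\frac m{2\Gamma^{d+1}}\le Jn_d\le m .\tag{12}$$

*Two priors.* Take $J$ parallel copies of the level $d$ network, with a common seed, and let $\bar F$ be the average of their outputs. Let $\mathbb E_\pm$ refer to independent inputs with law $\Pi_{\pm\mathbf 1}$. By property 2, the seed can be fixed so that

$$\mathbb E_+|\bar F-1|+\mathbb E_-|\bar F+1|\le0.04 .$$

By property 3, the two laws of the noisy input have a common component of mass at least $1-Jp_d\ge0.95$. Every estimate $\widehat F$ based on the noisy input therefore satisfies

$$\mathbb E_+|\widehat F-\bar F|+\mathbb E_-|\widehat F-\bar F|\ge2\cdot0.95-0.04>1.\tag{13}$$

*The complementarity system.* Let $W_\ell,\beta_\ell$ now belong to the combined network, and put $\rho=\alpha/\Lambda$. Consider

$$
\begin{aligned}
y_0&=q_+,& y_\ell&=(\rho W_\ell y_{\ell-1}+\rho^\ell\beta_\ell)_+\quad(1\le\ell\le d),\\
y'&=(T-x)_+,& y''&=(x-T)_+,
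\end{aligned}\tag{14}
$$

where $T=\rho(2Jn_d)^{-1/2}\mathbf 1^TW_{d+1}y_d$. Add uncoupled coordinates with zero mean until the dimension is $m$.

System (14) has the form (4), with $b(x)+\mu$ as its parameter. The matrix $I-M$ maps each layer into the next by a block of norm at most $\alpha$, so $\|I-M\|\le\alpha$. The vector $b(x)$ has entries $-x$ and $x$ at $y'$ and $y''$, and zeros elsewhere. The mean $\mu$ consists of $q$, the fixed vectors $\rho^\ell\beta_\ell$, and zeros. Thus $\|\mu\|_\infty\le1$, and only the first block of $\bar\xi$ carries information about $q$.

By positive homogeneity,

$$T=\Delta\bar F,\qquad\Delta=\rho^{d+1}(Jn_d/2)^{1/2}.$$

Take $X=[-\Delta,\Delta]$ and the objective $(y'+y''+x/2)/\sqrt{2m}$. Then $\|a\|=m^{-1/2}$, and $b(X)$ is a segment of length at most $2\sqrt m$. Assumption 1 therefore holds for $m\ge m_0$. We have

$$\varphi(x)=\frac{|x-T|+x/2}{\sqrt{2m}},\qquad\kappa_0=\frac T{2\sqrt{2m}},\qquad\varphi(x)-\kappa_0\ge\frac{|x-T|}{2\sqrt{2m}} .$$

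Apply (13) to $\widehat F=2\sqrt{2m}\,\kappa_N/\Delta$ and to $\widehat F=x_N/\Delta$. Each supremum in the theorem is at least $\Delta/(4\sqrt{2m})$. By (12), this is at least

$$\frac1{12}\Big(\frac{\alpha}{\Lambda\sqrt\Gamma}\Big)^{d+1}.$$

The assertion follows with $c_0=1/(\Lambda\sqrt\Gamma)$. □

**Corollary 15.** *For $m\ge m_0$ and $N\ge\log m$, both $\mathcal R_{\rm val}$ and $\mathcal R_{\rm dec}$ satisfy* (3).

*Proof.* We have $\log^*\min\{m,N\}\ge\log^*m-1$. Combine Theorems 9 and 14. □

*Remark 16.* Theorem 14 holds for arbitrarily small fixed $\alpha$. Hence the gain $(\log m)^{-1/2}$ of [10, 11] does not extend to any fixed spectral-norm neighborhood of $M=I$.

## 6. Comparison with Regularization and Smoothing

For $t_N=0$, the Lipschitz property of $y(\cdot)$ bounds both expected errors of (2) by $2\sigma/((1-\alpha)\sqrt N)$. We now show that the parameter cannot improve this order. The result also covers the Chen–Harker–Kanzow–Smale smoothing tested in [1], which amounts to replacing the last inequality in (2) by an equality.

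**Theorem 17.** *For all sufficiently large $m$ and all $N$, there is an instance satisfying Assumptions 1 and 2 with the following property. For every $t_N\ge0$, possibly depending on the sample, the optimal value and any optimal decision of the regularized or smoothed SAA problem satisfy*

$$\mathbb E|\kappa_N-\kappa_0|\ge\frac{\sigma}{3\sqrt N},\qquad\mathbb E[\varphi(x_N)-\kappa_0]\ge\frac{\sigma}{40\sqrt N}.$$

*Proof.* Take

$$M=I,\quad a=-\mathbf 1/m,\quad X=[0,1],\quad b(x)=-x\mathbf 1,\quad c(x)=-x/20,$$

and $\xi\sim\mathcal N(0,NI)$. Then $\varphi(x)=-x/20$ and $\kappa_0=-1/20$. The components $Z_j$ of $\bar\xi$ are independent standard normal variables.

Minimization over $y$ reduces both sampled problems, with $t=t_N$, to minimizing

$$\varphi_t(x)=-\frac x{20}-\frac1m\sum_j\psi_t(Z_j-x),\qquad\psi_t(s)=\frac{s+\sqrt{s^2+4t}}2 .$$

Since $\psi_t(s)\ge s_+$, we have $\kappa_N\le\varphi_t(0)\le-m^{-1}\sum_j(Z_j)_+$. Hence

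$$\mathbb E|\kappa_N-\kappa_0|\ge(2\pi)^{-1/2}-1/20>1/3 .$$

The function $\psi_t$ is convex and nondecreasing, with slope at least $1/2$ on $(0,\infty)$. Thus $\varphi_t$ is concave, and

$$\varphi_t(1)-\varphi_t(0)\ge-\frac1{20}+\frac{\#\{j:Z_j\ge1\}}{2m}.$$

As $\operatorname{Prob}\{Z_j\ge1\}>0.15$, the right side is positive with probability at least $1/2$ for large $m$. On this event, $x=0$ is the unique minimizer for all $t\ge0$ simultaneously, and its decision error is $1/20$. □

## 7. Conclusion

Under Assumptions 1 and 2, for large $m$ and $N\ge\log m$, the minimax error of (1) is $\sigma N^{-1/2}$ times a factor exponential in $\log^*m$, with base between $c_0\alpha$ and $\alpha$. The regularization and smoothing SAA methods miss this rate for every choice of parameter. Yet no method improves on the worst-case order of exact SAA by even a fixed iterate of the logarithm.

The constants are large, and (10) is meant to establish what is statistically possible rather than to serve as a practical algorithm. The exact base of the exponential remains open. So do the rate for symmetric $M$, which our lower bound does not cover, and the extension of the upper bound to nonlinear complementarity constraints.
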